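# CONVERGENCE OF DYNAMIC PROGRAMMING FOR LINEAR-CONVEX PROBLEMS UNDER BOUNDED UNCERTAINTY: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider infinite horizon control of a time-invariant linear system with additive disturbances, a nonnegative real-valued convex cost per stage, and polyhedral constraints. The constraint set may be unbounded and the cost need not be coercive. Uncertainty is evaluated by a monotone convex functional that commutes with constants and with increasing limits. For bounded disturbances we prove that the Dynamic Programming algorithm yields the optimal cost in every such problem if and only if the functional gives a uniformly positive weight to all half-spaces that the disturbance can enter. This condition holds in minimax control and in distributionally robust control over total variation or Wasserstein balls. For expected cost and a distribution with finite mean, convergence in every problem holds exactly when the distribution is carried by the convex hull of finitely many of its atoms. It can therefore fail for Gaussian and for uniform noise. For a given expected cost problem with bounded zero-mean noise and a given initial state, it fails for at most one noise amplitude.

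## 1. Introduction

Dynamic Programming (D.P.) approaches an infinite horizon problem through its finite horizon truncations. When costs are nonnegative, the optimal costs of the truncations increase to a limit $f_\infty$, which may fall short of the optimal cost $f^*$ [3]. Bertsekas [1], [2] studied this question for abstract monotone mappings that cover deterministic, stochastic, minimax and exponential cost control. He proved that $f_\infty=f^*$ when certain sets of controls are compact.

Compactness treats these four models alike. It is lost as soon as some control can be made arbitrarily large at no cost, as happens with free disposal or free capacity. Without it, the way in which uncertainty is evaluated begins to matter.

**Example:** Let the $w_t$ be independent standard Gaussian variables and let $\alpha>0$. Consider the system with state $(a,b)$ and control $(c,v)$ given by

(1) $\quad a_{t+1}=w_t-c_t,\qquad b_{t+1}=b_t/\alpha+v_t,\qquad v_t\ge\max\{0,a_t\}.$

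The cost is $E\sum_t\alpha^t|b_t|$ and the initial state is $0$. Take $c_t=c$ and the least feasible $v_t$. The $k$-stage cost is then a multiple of $E\max\{0,w-c\}$, which tends to $0$ as $c\to\infty$. Hence $f_\infty(0)=0$. On the other hand, every feasible policy has $\alpha^tb_t\ge\alpha^2\max\{0,w_0-c_0\}$ for all $t\ge2$. Hence $f^*(0)=\infty$.

We determine exactly which ways of evaluating a bounded disturbance exclude such behavior for all linear systems, convex costs and polyhedral constraints (Proposition 1). The worst case over a bounded set always does. The expectation with respect to a bounded nonatomic distribution never does.

Most earlier convergence theorems retain some form of compactness [4]–[7]. Others compare $f^*$ with the iterates [8], start the iteration above $f^*$ [9], or continue it transfinitely [10]. The necessary and sufficient condition of [2] concerns a single problem and is expressed through the epigraphs of all the iterates. Ours concerns a class of problems and involves only the evaluation of the disturbance.

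For deterministic polyhedral problems, truncations are studied in [11] and the existence of infinite trajectories in [12]. Finite horizon convex stochastic programs are treated without compactness in [13], under the assumption that the directions of recession form a linear space. We make no such assumption. Instead we remove these directions one at a time, in the spirit of the facial reduction of Borwein and Wolkowicz [14].

## 2. A Class of Linear-Convex Mappings

Let $W\subset R^q$ be nonempty. Let $\Phi$ assign a number in $[0,\infty]$ to every function $\varphi:W\to[0,\infty]$. Write $1_S$ for the indicator function of a set $S$. We assume throughout:

**A1.** $\Phi$ is monotone, $\Phi(0)=0$, and $\Phi(\varphi+c)=\Phi(\varphi)+c$ for constants $c\ge0$.

**A2.** If $\varphi_k\uparrow\varphi$, then $\Phi(\varphi_k)\uparrow\Phi(\varphi)$.

**A3.** $\Phi$ is convex.

**A4.** If an open half-space $S$ meets $W$, then $\Phi(\lambda1_S)>0$ for some $\lambda\in(0,\infty)$.

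A1 and A2 supply the monotonicity and continuity properties used in [1]. A4 says that $W$ has not been chosen needlessly large. The assumptions imply

(2) $\quad\Phi(\varphi)\ge\inf_W\varphi,\qquad\Phi(\lambda\varphi)\ge\lambda\Phi(\varphi)\ \text{ for }\lambda\ge1,\qquad\Phi(\liminf\varphi_k)\le\liminf\Phi(\varphi_k).$

Fix $\alpha>0$. A *linear-convex problem* consists of a system $x_{t+1}=Ax_t+Bu_t+Cw_t$ with $x_t\in R^n$ and $u_t\in R^m$, a nonempty closed convex polyhedron $P\subset R^{n+m}$, and a convex function $h^0:R^{n+m}\to[0,\infty)$. Put $h=h^0$ on $P$ and $h=\infty$ off $P$. For $f:R^n\to[0,\infty]$ define

(3) $\quad H(x,u,f)=h(x,u)+\alpha\,\Phi[f(Ax+Bu+Cw)],$

where $\Phi$ acts on the variable $w$.

In the following examples $E_p$ is the outer integral with respect to a Borel probability $p$ [15, Appendix A]. It is the usual expectation on measurable functions. Each example satisfies A1–A4.

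**Minimax Control.** $\Phi(\varphi)=\sup_W\varphi$. Deterministic control is the case $W=\{0\}$.

**Stochastic Control with Additive Cost.** $\Phi(\varphi)=E_p\varphi$, with $W$ the support of $p$.

**Stochastic Control with Exponential Cost.** $\Phi(\varphi)=\log E_pe^{\varphi}$, with the same $W$. For $\alpha=1$ this is the logarithmic form of the exponential cost mapping of [1].

**Distributionally Robust Control.** $\Phi(\varphi)=\sup_{p\in\mathcal Q}E_p\varphi$, with $W$ the closure of the union of the supports of the members of $\mathcal Q$.

## 3. The Associated Optimization Problems

For $\mu:R^n\to R^m$ put $T_\mu(f)(x)=H(x,\mu(x),f)$, and put $T(f)(x)=\inf_uH(x,u,f)$. Let $f_0=0$. For policies $\pi=\{\mu_0,\mu_1,\dots\}$ define

(4) $\quad f_\pi=\lim_k(T_{\mu_0}\cdots T_{\mu_k})(f_0),\qquad f^*=\inf_\pi f_\pi,\qquad f_\infty=\lim_kT^k(f_0).$

The limits are increasing. Monotonicity gives $f_\infty\le f^*$ and $f_\infty\le T(f_\infty)$. By A1 and A3, $T$ preserves convexity, so $f_\infty$ is convex.

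We use the following form of Proposition 5 of [1]. For $f\ge0$,

(5) $\quad T(f)\le f\ \Rightarrow\ f^*\le f.$

To see this, choose $\mu_k$ with $T_{\mu_k}(f)\le f+\epsilon_k$. Then $f_\pi\le f+\sum_k\alpha^k\epsilon_k$, and the sum can be made arbitrarily small.

If $f$ is convex and lower semicontinuous (l.s.c.), then so is $H(\cdot,\cdot,f)$, by (2). In that case $\mu_k(x)$ may be taken as the point of least norm in the closed convex set $\{u\mid H(x,u,f)\le f(x)+\epsilon_k\}$. This selection is Borel. Indeed, the minimum of $H(x,\cdot,f)$ over a closed ball is l.s.c. in $x$, so the least norm is a Borel function of $x$ and the selection has a Borel graph. Our positive results therefore hold for Borel policies as well.

## 4. Main Results

All proofs are given in Section 5.

**Proposition 1:** *Let $W$ be bounded and let $\alpha>0$. The following are equivalent.*

*(a) $f_\infty=f^*$ for every linear-convex problem.*

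*(b) There is $K\in(0,\infty)$ such that*

(6) $\quad\Phi(K1_S)\ge1\quad$ *for every open half-space $S$ that meets $W$.*

*If (b) holds, then $f^*$ is convex and l.s.c., and $f^*=T(f^*)$. If in addition $h$ is polyhedral, there is an optimal stationary policy. If (b) fails, some linear-convex problem has a state $x$ with $f_\infty(x)\le\alpha$ and $f^*(x)=\infty$.*

In minimax control, (6) holds with $K=1$. Taking $h^0=0$, we obtain a result on infinite time reachability. For any polyhedron $P$ and any bounded $W$, let

$$D_0=R^n,\qquad D_{k+1}=\{x\mid \exists u:\ (x,u)\in P,\ Ax+Bu+CW\subset D_k\}.$$

Then $\bigcap_kD_k$ is exactly the set of states from which the constraints can be met forever. No compactness assumption of the kind used in [4], [7] is needed.

Condition (6) also holds when $\mathcal Q$ is a total variation or Wasserstein ball of positive radius in the set of distributions on a compact $W$. If $p$ is the center, then for some $\delta>0$ the ball contains, for every $w\in W$, the mixture giving weight $1-\delta$ to $p$ and weight $\delta$ to the point $w$. One may take $K=1/\delta$.

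For a single distribution the condition is much more restrictive.

**Proposition 2:** *Let $\Phi=E_p$, where $p$ has a finite mean. Then $f_\infty=f^*$ for every linear-convex problem if and only if $p$ is carried by the convex hull of finitely many of its atoms. The same equivalence holds for exponential cost when $p$ has bounded support.*

The next two propositions limit the ways in which an individual problem can fail.

**Proposition 3:** *Let $\Phi=E_p$, where $p$ has bounded support and mean zero. Fix a linear-convex problem. For $\theta>0$, let $f_{\infty,\theta}$ and $f^*_\theta$ be the functions obtained when $C$ is replaced by $\theta C$. Then*

(7) $\quad f_{\infty,\theta}\le f^*_\theta\le f_{\infty,\theta'}\qquad$ *whenever* $0<\theta<\theta'$.

*For each $x$ we have $f_{\infty,\theta}(x)=f^*_\theta(x)$ for every $\theta>0$, except possibly at $\bar\theta(x)=\sup\{\theta\mid f_{\infty,\theta}(x)<\infty\}$.*

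By Proposition 2 the exception does occur. The Example of Section 1, whose noise is unbounded, fails at every positive amplitude.

**Proposition 4:** *A linear-convex problem satisfies $f_\infty=f^*=T(f^*)$ in each of the following cases, whether or not (6) holds.*

*(a) $W$ is bounded and $f_\infty$ is real-valued.*

*(b) $\Phi=E_p$, all moments of $p$ are finite, and $h^0$ and $f_\infty$ are bounded above by polynomials.*

Proposition 1 depends on the polyhedral constraints, on time invariance, and on the boundedness of $W$. In each of the following examples $\alpha=1$, and at the stated initial state $f_\infty=0$ and $f^*=\infty$.

**Counterexample 1:** Take $x_{t+1}=2x_t+u_t$, cost $|x|$ and $x_0=0$, with controls $(u,u')$ in the closed convex set $\{u>0,\ uu'\ge1\}$. This is a variant of the example in [1, Section 1]. Here $P$ is not polyhedral.

**Counterexample 2:** Take $a_{t+1}=2a_t$, $b_1=b_0+u_0$, and $b_{t+1}=b_t$ for $t\ge1$. Let the cost be $\max\{0,a-b\}$ and let $a_0=b_0=1$. Here $B$ changes after the first stage.

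**Counterexample 3:** Take minimax control with $W=\{(s,s^2)\mid s\ge0\}$, zero cost, initial state $0$, and

$$a_{t+1}=s_t-c_t,\quad b_{t+1}=2b_t+v_t,\quad e_{t+1}=e_t+s_t^2,\qquad v_t\ge\max\{0,a_t\},\quad b_t\le e_t.$$

The choice $c_t=2^k$ with the least $v_t$ is feasible for $k$ stages, because $s-2^k\le2^{-k}s^2$. No policy is feasible forever against $s_0>\max\{0,c_0\}$ followed by zeros. Here (6) holds but $W$ is unbounded.

One question remains open. The problem constructed for the necessity part of Proposition 1 has a rapidly growing cost. We have not determined which bounded distributions give convergence for all *polyhedral* costs. For zero-mean noise, Proposition 3 shows that only the critical amplitude is in doubt.

## 5. Proofs

For sufficiency, we identify the directions in which the state-control pair can escape to infinity at bounded cost, and we relax the cost by making these directions free. The relaxed problem has enough compactness for D.P. to converge. By time invariance, the relaxation stops changing after finitely many stages. On those stages it can be undone by one large open-loop input, provided the relaxed optimal trajectories are bounded. Condition (6) provides this bound.

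Below, $\kappa$ denotes a finite constant that may change from line to line.

### Partial Infima of the Cost

Write $y=(x,u)$. For a subspace $M\subset R^{n+m}$ put $h_M(y)=\inf_{l\in M}h(y+l)$.

A vector $r$ is a *direction of recession* of a convex function $g$ if $g(y+cr)$ is nonincreasing in $c$ for every $y$. If $g$ is proper and l.s.c., it suffices that $g$ be bounded above on one half-line with direction $r$ [16, Theorem 8.6].

**Lemma 1:** *The function $h_M$ is convex, l.s.c., and continuous relative to its domain $P+M$. Let $r$ be a direction of recession of $h_M$, let $M'$ be spanned by $M$ and $r$, let $Z$ be bounded, and let $\epsilon>0$. Then for all large $c$,*

(8) $\quad h_M(y+cr)\le h_{M'}(y)+\epsilon\qquad\forall y\in Z.$

*If $h$ is polyhedral, one may take $\epsilon=0$.*

**Proof:** For $y\in P+M$, the number $h_M(y)$ is the finite value of the problem of minimizing the real-valued convex function $h^0(z)$ under the linear constraints $z\in P$, $z-y\in M$. Such a problem has Lagrange multipliers [16, Corollary 28.2.2], and they furnish a subgradient of $h_M$ at $y$. Since $P+M$ is closed, $h_M$ is l.s.c. An l.s.c. convex function is continuous relative to any polyhedron on which it is finite [16, Theorem 10.2].

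For (8), we may take $Z$ to be a cube, and we need only consider the polytope $\Delta=Z\cap(P+M')$. As $c\to\infty$, $h_M(y+cr)$ decreases to $h_{M'}(y)$. For large $c$ it is finite at the vertices of $\Delta$, hence finite and continuous on $\Delta$. Dini's theorem gives (8).

If $h$ is polyhedral, so are $h_M$ and $h_{M'}$, and at each $y$ the limit is reached for a finite $c$. The epigraph of $h_{M'}$ over $\Delta$ is generated by finitely many points and the vertical ray. For large $c$ these points lie in the epigraph of $h_M(\cdot+cr)$, which gives (8) with $\epsilon=0$. Q.E.D.

### Directions of Escape

A *motion* is a sequence $r_t=(\xi_t,v_t)$, $t\ge0$, with $\xi_0=0$ and $\xi_{t+1}=A\xi_t+Bv_t$. For subspaces $M=(M_0,\dots,M_N)$ and arbitrary $y=(y_0,\dots,y_N)$ put

(9) $\quad\Gamma_N^M(y)=1+|x_0|+\sum_{t<N}|x_{t+1}-Ax_t-Bu_t|+\sum_{t\le N}h_{M_t}(y_t).$

Write $\Gamma_N$ when every $M_t$ is $\{0\}$. For $t\le N$, call a vector $\eta$ *$(t,N)$-bounded* if, for some $\kappa$, we have $|\eta'y_t|\le\kappa\Gamma_N(y)$ for all $y$. These vectors form a subspace. Let $L_{t,N}$ be its orthogonal complement. Let $V_N$ be the space of motions with $r_t\in L_{t,N}$ for all $t\le N$, and let $\hat\Gamma_N$ be (9) with $M_t=L_{t,N}$.

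**Lemma 2:** *(a) For every bounded $Z$ and $\epsilon>0$ there is $r\in V_N$ such that*

$$h(y+r_t)\le h_{L_{t,N}}(y)+\epsilon\qquad\forall y\in Z,\ t\le N.$$

*If $h$ is polyhedral, one may take $\epsilon=0$.*

*(b) There is $\kappa$ such that for every $y=(y_0,\dots,y_N)$ some $r\in V_N$ satisfies $\max_{t\le N}|y_t-r_t|\le\kappa\hat\Gamma_N(y)$.*

**Proof:** Start with $M_t^0=\{0\}$. Given $M^{i-1}$, look for a motion $r^i$ such that $r_t^i$ is a direction of recession of $h_{M_t^{i-1}}$ for every $t\le N$, and $r_t^i\notin M_t^{i-1}$ for some $t\le N$. If there is one, let $M_t^i$ be spanned by $M_t^{i-1}$ and $r_t^i$. The total dimension increases at each step, so the process stops at some $M=M^I$.

We first prove both assertions with $M_t$ in place of $L_{t,N}$. For (a), apply Lemma 1 to the steps in reverse order, dividing $\epsilon$ among them. Choose a multiple $c_I$ of $r^I$ for the set $Z$, then a multiple $c_{I-1}$ of $r^{I-1}$ for the sets $Z+c_Ir_t^I$, and so on. At each step one constant serves for all $t\le N$. The motion $r=\sum_ic_ir^i$ has the required properties.

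For (b), note that $\Gamma_N^M$ is a proper l.s.c. convex function whose summands are nonnegative. Along a direction of recession each summand stays bounded. Such a direction is therefore the initial segment of a motion whose components are directions of recession of the $h_{M_t}$. Since the process has stopped, these components lie in the $M_t$.

Conversely, $\Gamma_N^M$ is constant along initial segments of motions with components in the $M_t$. On the orthogonal complement of the space of these segments it has no nonzero direction of recession. Its level sets there are bounded [16, Theorems 8.4 and 8.7]. By convexity and $\Gamma_N^M\ge1$, we get $|y|\le\kappa\Gamma_N^M(y)$ on that complement. This is (b).

It remains to show that $M_t=L_{t,N}$. By (b) and $\Gamma_N^M\le\Gamma_N$, every $\eta\perp M_t$ is $(t,N)$-bounded. Conversely, suppose that $|\eta'y_t|\le\kappa\Gamma_N^{M^{i-1}}(y)$ for all $y$. Substitute $y+cr^i$ and let $c\to\infty$. The right side decreases to $\kappa\Gamma_N^{M^i}(y)$. Choosing a $y$ for which this is finite gives $\eta'r_t^i=0$. The inequality then passes to $M^i$. By induction, every $(t,N)$-bounded vector is orthogonal to $M_t$. Q.E.D.

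Since $\Gamma_{N+1}\ge\Gamma_N$, we have $L_{t,N+1}\subset L_{t,N}$. Fix $\bar y\in P$. Time invariance gives

$$\Gamma_{N+1}(\bar y,y_0,\dots,y_N)\le\kappa\,\Gamma_N(y_0,\dots,y_N),$$

so $L_{t,N}\subset L_{t+1,N+1}$. Put $L_t=\bigcap_{N\ge t}L_{t,N}$. Then $L_t\subset L_{t+1}$, and there is an integer $d$ with

(10) $\quad L_t=L_d\qquad\forall t\ge d.$

Let $V=\bigcap_NV_N$. This is the space of motions with $r_t\in L_t$ for all $t$. The next lemma is the usual Mittag-Leffler argument.

**Lemma 3:** *For every $s$ there is $N\ge s$ such that each member of $V_N$ agrees at times $0,\dots,s$ with a member of $V$.*

**Proof:** The segments $(r_0,\dots,r_s)$ of members of $V_N$ form finite-dimensional spaces that decrease with $N$. For large $N$ they equal a fixed space $\Sigma_s$. Taking $N$ large for both $s$ and $s+1$ shows that each member of $\Sigma_s$ extends to a member of $\Sigma_{s+1}$. Repeated extension produces a motion that lies in every $V_N$. Q.E.D.

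### The Relaxed Problem

Let $H_t$ be (3) with $h$ replaced by $h_{L_t}$. Define

$$g_{t,0}=0,\qquad g_{t,k+1}(x)=\inf_uH_t(x,u,g_{t+1,k}),\qquad g_t=\sup_k\operatorname{cl}g_{t,k},$$

where cl denotes the l.s.c. envelope. The $g_{t,k}$ are convex, nondecreasing in $k$, and at most $T^k(f_0)$. Hence $g_t$ is convex and l.s.c., and $g_t\le f_\infty$. By (10), $g_{d+1}=g_d$.

For $r=(\xi,v)\in V$, induction on $k$ shows that $g_{t,k}$ is invariant under translation by $\xi_t$. Hence

(11) $\quad H_t(x+\xi_t,u+v_t,g_{t+1,k})=H_t(x,u,g_{t+1,k}),\qquad g_t(x+\xi_t)=g_t(x).$

**Lemma 4:** *Suppose that $W$ is bounded or that $\Phi=E_p$. For every $s$ there is $\kappa_s$ such that, whenever $g_s(x)<\infty$, some control $\nu_s(x)$ satisfies*

(12) $\quad H_s(x,\nu_s(x),g_{s+1})\le g_s(x),\qquad|\nu_s(x)|\le\kappa_s(1+|x|+g_s(x)).$

**Proof:** There is a bounded $W_0\subset W$ such that $\inf_{W_0}\varphi\le2\Phi(\varphi)$ for all $\varphi$. In the first case take $W$ itself. In the second take a bounded Borel set of probability at least $1/2$.

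Choose $N$ for $s$ by Lemma 3. Let $U_s$ be the space of controls $v$ for which some $r\in V$ has $r_t=0$ for $t<s$ and $r_s=(0,v)$. We claim that for some $\kappa_s$,

(13) $\quad|u|\le\kappa_s\big(1+|x|+H_s(x,u,g_{s+1,k})\big)\qquad\forall x,\ u\perp U_s,\ k\ge N.$

Let $\beta$ be the quantity in parentheses, and assume it is finite. Put $y_t=\bar y$ for $t<s$ and $y_s=(x,u)$. Write $Q_t=H_t(y_t,g_{t+1,k-t+s})$. For $t=s,\dots,N-1$, choose $w_t\in W_0$, set $x_{t+1}=Ax_t+Bu_t+Cw_t$, and choose $u_{t+1}$, in such a way that $Q_{t+1}\le2Q_t/\alpha+1$. This is possible by the choice of $W_0$.

Since $h_{L_{t,N}}(y_t)\le Q_t$ for $t\ge s$ and $W_0$ is bounded, we have $\hat\Gamma_N(y)\le\kappa\beta$. Lemmas 2(b) and 3 give $r\in V$ with $|y_t-r_t|\le\kappa\beta$ for $t\le s$. So the distance from $(0,\dots,0,(0,u))$ to the space $\{(r_0,\dots,r_s)\mid r\in V\}$ is at most $\kappa\beta$. As a function of $u$, this distance is a seminorm with kernel $U_s$, and hence a norm on $U_s^\perp$. This proves (13).

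Now let $g_s(x)<\infty$. By the definition of $g_s$, there are $x^k\to x$ and $u^k$ with

$$H_s(x^k,u^k,g_{s+1,k})\le g_s(x)+1/k.$$

By (11) we may take $u^k\perp U_s$. By (13) a subsequence of $\{u^k\}$ converges to a point $\nu_s(x)$ satisfying the second inequality in (12). Whenever $z^k\to z$, we have $\liminf g_{s+1,k}(z^k)\ge g_{s+1}(z)$. The first inequality in (12) follows from this, from (2), and from the lower semicontinuity of $h_{L_s}$. Q.E.D.

From (12), induction on $k$ gives $g_{t,k}\le g_t$. Hence $g_{0,d+k}\le T^d(g_{d,k})\le T^d(g_d)$, and so $g_0\le T^d(g_d)$. The key step is to prove

(14) $\quad T^{d+1}(g_d)\le g_0.$

Given (14), we have $T(g_0)\le g_0$. Then (5) yields $f^*\le g_0\le f_\infty\le f^*$. Thus all three functions coincide, and $f^*=T(f^*)$ because $f_\infty\le T(f_\infty)$.

### Proof of Sufficiency in Proposition 1, and of Proposition 4(a)

We first show that under (6), every l.s.c. convex $\psi:R^q\to[0,\infty]$ satisfies

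(15) $\quad\sup_W\psi\le K\max\{1,\Phi(\psi)\}.$

Suppose $\psi(w)>\lambda\ge K$ for some $w\in W$. Separating $w$ from the closed convex set $\{\psi\le\lambda\}$ gives an open half-space $S$ containing $w$ on which $\psi>\lambda$. By (2) and (6), $\Phi(\psi)\ge\Phi(\lambda1_S)\ge\lambda/K$. This proves (15).

Fix $x$ with $g_0(x)<\infty$. Put $X_0=\{x\}$ and

$$X_{t+1}=\{Az+B\nu_t(z)+Cw\mid z\in X_t,\ w\in W\}.$$

We show by induction that $X_t$ is bounded and that $g_t$ is bounded on $X_t$. If this holds at $t$, then $\nu_t$ is bounded on $X_t$ by (12), so $X_{t+1}$ is bounded. Also by (12),

$$\alpha\,\Phi[g_{t+1}(Az+B\nu_t(z)+Cw)]\le g_t(z)\qquad\forall z\in X_t.$$

Under (6), inequality (15) now bounds $g_{t+1}$ on $X_{t+1}$. In Proposition 4(a) the same conclusion follows from $g_{t+1}\le f_\infty$, since a real-valued convex function is bounded on bounded sets.

Thus $Z=\{(z,\nu_t(z))\mid z\in X_t,\ t\le d\}$ is bounded. Choose $N$ for $s=d$ by Lemma 3. Since $h_{L_{t,N}}\le h_{L_t}$, Lemmas 2(a) and 3 give $r=(\xi,v)\in V$ with

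$$h(y+r_t)\le h_{L_t}(y)+\epsilon\qquad\forall y\in Z,\ t\le d.$$

Backward induction on $t$ now gives

$$T^{d+1-t}(g_d)(z+\xi_t)\le g_t(z)+\epsilon\sum_{i=0}^{d-t}\alpha^i\qquad\forall z\in X_t.$$

For $t=d+1$ this follows from (11) and $g_{d+1}=g_d$. For $t\le d$, use the control $\nu_t(z)+v_t$ and apply (12). Taking $t=0$ and letting $\epsilon\to0$ proves (14).

If $h$ is polyhedral, take $\epsilon=0$. Then $\mu(x)=\nu_0(x)+v_0$ satisfies

$$H(x,\mu(x),f^*)\le H(x,\mu(x),T^d(g_d))\le f^*(x).$$

Define $\mu$ arbitrarily where $f^*=\infty$. The proof of (5), with $\epsilon_k=0$, shows that $\{\mu,\mu,\dots\}$ is optimal. Q.E.D.

### Proof of Necessity in Proposition 1

In the problem we construct, a free capacity must be fixed before $w_0$ is seen. Demands that depend on $w_0$ arrive later. Any finite number of them can be covered cheaply, but no single capacity suffices for all of them.

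*The demands and the price.* Suppose that no $K$ satisfies (6). We construct affine functions $\ell_j$ on $R^q$ and a convex nondecreasing piecewise linear function $c$ on the real line. Start with $c(\zeta)=\max\{0,\zeta\}$ for $\zeta\le4$.

Suppose $c$ has been defined up to $4^j$, where $j\ge1$. Choose an open half-space $S_j$ that meets $W$ and satisfies

(16) $\quad\Phi\big(2^jc(4^j)1_{S_j}\big)<1.$

Since $W$ is bounded, we can write $S_j=\{\ell_j>0\}$ with $\sup_W\ell_j=4^j$. The half-space $S_j'=\{\ell_j>4^j/2\}$ also meets $W$. By A4 and (2), there is $\lambda_j$ with $\Phi(\lambda_j1_{S_j'})\ge j$. Extend $c$ linearly to $[4^j,4^{j+1}]$, with a slope large enough to preserve convexity and to give $\alpha\,c(2\cdot4^j)\ge\lambda_j$.

Let $\gamma=\max\{16,2/\alpha\}$, and let $\rho$ bound the maximum norm $\|w\|$ on $W$. Choose times $2\le t_1<t_2<\cdots$ so large that $\beta_j=\gamma^{t_j}$ satisfies $|\ell_j(z)|\le\beta_j$ for $\|z\|\le\rho+j$. Put

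$$G(\tau,z)=\sup_j\{\beta_j\ell_j(z)/\gamma+2\beta_j\tau-\beta_j^2\}.$$

At each point the terms tend to $-\infty$, so $G$ is real-valued and convex. Moreover,

(17) $\quad G(\gamma^t,z)-\gamma^{2t}=\sup_j\{\beta_j\ell_j(z)/\gamma-(\gamma^t-\beta_j)^2\}.$

For $\|z\|\le\rho$, the $j$th term equals $\gamma^{t-1}\ell_j(z)$ if $t=t_j$. It is negative at every other integer $t$, since then $|\gamma^t-\beta_j|\ge\beta_j/2$.

*The system.* The state is $(\hat e,e,\omega,z,\tau,\sigma,a,b)$ and the control is $(\delta,\hat a,v)$. Here $\omega,z,\delta\in R^q$ and the other components are scalars. Writing $+$ for the next stage, let

$$\hat e^+=0,\quad e^+=\hat e,\quad\omega^+=w,\quad z^+=z+\delta,$$
$$\tau^+=\gamma\tau,\quad\sigma^+=\gamma^2\sigma,\quad a^+=\hat a,\quad b^+=\gamma b+v.$$

The constraints and the cost are

$$\|\delta\|\le\rho e,\qquad\|\delta-\omega\|\le\rho(1-e),\qquad0\le v\le a,$$
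$$h^0=c(\zeta),\qquad\zeta=\max\{v,\ G(\tau,z)-\sigma-\gamma b\}.$$

This is a linear-convex problem. Let the initial state $x$ have $\hat e=\tau=\sigma=1$ and all other components zero. Then $e_t=1$ for $t=1$, and $e_t=0$ otherwise. The constraints force $v_0=0$, $\delta_1=w_0$, and $\delta_t=0$ for $t\ne1$. Hence $z_0=z_1=0$, $z_t=w_0$ for $t\ge2$, and

$$\gamma b_t=\sum_{s=1}^{t-1}\gamma^{t-s}v_s.$$

*Finite horizons.* Given a horizon, choose $J$ with $t_J$ beyond it. Take $\hat a_t=4^J$ for all $t$, take $v_1=\max\{0,\ell_1(\omega_1),\dots,\ell_J(\omega_1)\}$, and take $v_t=0$ otherwise. By (17), the only cost incurred within the horizon is $c(v_1)$, at stage 1. We have

$$c(v_1)\le\sum_{j\le J}2^{-j}\cdot2^jc(4^j)1_{S_j}(w_0).$$

By A3 and (16), $\Phi[c(v_1)]\le1$. Hence $f_\infty(x)\le\alpha$.

*Infinite horizon.* Fix a policy. It determines $a_1$ before $w_0$ is known. Take any $j$ with $4^{j-1}\ge a_1$. Consider a path with $w_0\in S_j'$ that meets the constraints through time $t_j$. Apply (17) at $t=t_j$ and use $\zeta_s\ge v_s$. This gives

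$$\sum_{s=2}^{t_j}\gamma^{1-s}\zeta_s\ \ge\ \ell_j(w_0)-v_1\ \ge\ 4^{j-1}.$$

Since $\sum_{s\ge2}2^{1-s}=1$, some $s\in[2,t_j]$ satisfies

$$\zeta_s\ge(\gamma/2)^{s-1}4^{j-1}\ge(\gamma/2)^{s-2}\cdot2\cdot4^j.$$

Because $c$ is convex with $c(0)=0$, and $\alpha\gamma\ge2$,

$$\alpha^{s-1}c(\zeta_s)\ge\alpha(\alpha\gamma/2)^{s-2}c(2\cdot4^j)\ge\lambda_j.$$

A path that violates the constraints has infinite cost. So for $w_0\in S_j'$, the cost of stages $1,\dots,t_j$, discounted to stage 1, is at least $\lambda_j$ whatever the later disturbances are. Repeated use of the first inequality in (2) gives $f_\pi(x)\ge\alpha\Phi(\lambda_j1_{S_j'})\ge\alpha j$. As $j$ is arbitrarily large, $f^*(x)=\infty$. Q.E.D.

### Proof of Proposition 2

Suppose that $\Phi=E_p$ and the support $W$ is unbounded. Then some linear function of $w$ is unbounded above on $W$ and has a finite mean. These are the only properties of the noise used in the Example of Section 1, so convergence fails in that problem. The condition on atoms also fails.

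Now let $W$ be compact. In the two models, $\Phi(K1_S)$ equals $Kp(S)$ and $\log(1+(e^K-1)p(S))$ respectively. In both, (6) holds for some $K$ if and only if there is $\delta>0$ with $p(S)\ge\delta$ for every open half-space $S$ that meets $W$.

If $W$ lies in the convex hull of finitely many atoms, every such half-space contains one of them, so $\delta$ exists.

Conversely, suppose $\delta$ exists. Let $w$ be an extreme point of $\operatorname{conv}W$, so that $w\in W$. For each open ball $O$ about $w$, the point $w$ lies outside the compact set $\operatorname{conv}(W\setminus O)$. Some open half-space therefore contains $w$ and meets $W$ only inside $O$. Hence $p(O)\ge\delta$, and so $p(\{w\})\ge\delta$. The extreme points are thus atoms and are finite in number. Their convex hull contains $W$. Proposition 1 completes the proof. Q.E.D.

### Proof of Proposition 3

The case $W=\{0\}$ follows from Proposition 1. Otherwise we work in the linear span of $W$, where the mean $0$ is an interior point of $\operatorname{conv}W$. After rescaling $C$, it suffices for (7) to show that $f_1^*\le f_{\infty,\theta}$ for $\theta>1$.

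Choose finitely many points $z_i$ in the interior of $\theta\operatorname{conv}W$ whose convex hull contains $W$. Write $w=\sum_i\lambda_i(w)z_i$ with Borel convex weights, and put $\lambda_i=E_p\lambda_i(w)$. Discard the points with $\lambda_i=0$. The convex hull of the remaining points still has probability one, so it contains $W$. Also $\sum_i\lambda_iz_i=0$.

On the unit sphere, the function $a\mapsto p\{a'(\theta w-z_i)>0\}$ is positive and l.s.c. Hence there is $\delta\in(0,1]$ such that, for any closed half-space containing some $z_i$, the probability that $\theta w$ lies in it is at least $\delta$. Put $\epsilon=\delta(1-1/\theta)$. On $W\cup\{z_i\}$ define

$$\Phi'(\varphi)=(1-\epsilon)E_p\varphi+\epsilon\sum_i\lambda_i\varphi(z_i).$$

This functional satisfies A1–A4 and (6). We claim that for every convex $\psi\ge0$,

(18) $\quad E_p\psi(w)\le\Phi'(\psi)\le E_p\psi(\theta w).$

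The first inequality follows from $\psi(w)\le\sum_i\lambda_i(w)\psi(z_i)$.

For the second, assume that the right side is finite. Then $\psi$ is finite on the interior of $\theta\operatorname{conv}W$. The two sides agree on affine functions. We may therefore subtract a supporting affine function at $0$ and assume that $\psi\ge0=\psi(0)$.

Put $\Delta=E_p\psi(\theta w)$. Convexity gives $E_p\psi(w)\le\Delta/\theta$. A subgradient at $z_i$ gives a closed half-space containing $z_i$ on which $\psi\ge\psi(z_i)$, so $\psi(z_i)\le\Delta/\delta$. Thus $\Phi'(\psi)\le(1/\theta+\epsilon/\delta)\Delta=\Delta$, which proves (18).

Let $T'$ be the mapping associated with $\Phi'$, and let $f'=\lim_kT'^k(f_0)$. The second inequality in (18) gives $f'\le f_{\infty,\theta}$ by induction. By Proposition 1, $f'$ is convex and $T'(f')=f'$. The first inequality in (18) then gives $T(f')\le f'$. By (5), $f_1^*\le f'$. This proves (7).

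The iterates of the algorithm are jointly convex in $(x,\theta)$. Hence $f_{\infty,\theta}(x)$ is convex in $\theta$, and by (7) it is nondecreasing. For $0<\theta<\bar\theta(x)$ it is finite and continuous, and we let $\theta'\downarrow\theta$ in (7). For $\theta>\bar\theta(x)$ both costs are infinite. Q.E.D.

### Proof of Proposition 4(b)

We again prove (14). Since $f_\infty$ is finite, every state has a feasible control. Let $\bar\mu(x)$ be the one of least norm.

Hoffman's bound [17] states that the distance from a point to the solution set of a solvable system of linear inequalities is at most a constant, depending only on the matrix, times the largest violation. It shows that $\bar\mu$ grows at most linearly. It also shows that for $y\in P+M$, the set $P\cap(y+M)$ contains a point of norm at most $\kappa(1+|y|)$. Hence each $h_M$ is bounded by a polynomial on its domain.

Fix $x$. A *process* is a solution $(y_0,\dots,y_d,x_{d+1})$ of the system equation starting at $x$, in which each $u_t$ is a Borel function of $w_0,\dots,w_{t-1}$ with all moments finite. The $w_t$ are independent with distribution $p$. Choose $N$ for $s=d$ by Lemma 3, and take $M^i$ and $r^i$ from the proof of Lemma 2. The *$i$-cost* of a process is the expectation of

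(19) $\quad\sum_{t\le d}\alpha^th_{M_t^i}(y_t)+\alpha^{d+1}g_{d+1}(x_{d+1}).$

Take $\nu_t(x)$ of least norm subject to the first inequality in (12). As in Section 3 it is Borel. It grows polynomially, by (12) and $g_t\le f_\infty$. These controls define a process whose $I$-cost is at most $g_0(x)$.

We show that any process with finite $i$-cost can be modified so that its $(i-1)$-cost is arbitrarily close to that $i$-cost. Write $r=r^i$. The polyhedron $P+M_t^{i-1}$ recedes in the direction $r_t$. Its defining inequalities show that, for some $\kappa$,

$$y\in P+M_t^i,\quad c\ge\kappa(1+|y|)\quad\Rightarrow\quad y+cr_t\in P+M_t^{i-1}.$$

For $c>0$, let the new process equal $y_t+cr_t$ before the first $t\le d$ with $\kappa(1+|y_t|)>c$. From that time on, if it occurs, use the controls given by $\bar\mu$.

If no switch occurs, the terminal cost is unchanged, by Lemma 3 and (11). The cost at stage $t$ is then at most $h_{M_t^{i-1}}(y_t+\kappa(1+|y_t|)r_t)$. If a switch occurs, then $c\le\kappa(1+\max_t|y_t|)$. In both cases, expression (19) for the new process, with index $i-1$, is almost surely bounded by a polynomial in the $|y_t|$ and $|w_t|$ that does not depend on $c$. As $c\to\infty$, it converges almost surely to expression (19) for the old process, with index $i$. Dominated convergence proves the assertion.

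After $I$ such steps we obtain processes whose $0$-cost is at most $g_0(x)+\epsilon$, for any $\epsilon>0$. By backward induction, $T^{d+1}(g_d)(x)$ is at most the $0$-cost of any process. This proves (14). Q.E.D.
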